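\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fit}{\operatorname{Fit}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\LARGE\bfseries On the computational cost of the univariate\\[1mm]
rate of convergence in projection pursuit}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Projection pursuit regression with H\"older links of order $p\le1$ is studied. The design has a density on $[0,1]^d$ which is bounded away from zero and infinity and is H\"older of order $q\in[0,1]$. Constants in error bounds may depend on the distribution. We ask how many statistical queries are needed to attain the optimal rate $n^{-2p/(2p+1)}$ up to an arbitrarily small power of $n$. The exponent of $n$ in this number is shown to lie between $\gamma d-1$ and $\gamma d+1$, where
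\[
\gamma=\frac{\max\{0,\;1-p-q,\;1/2-p\}}{2p+1}.
\]
A corresponding result holds for every slower polynomial rate. Thus, in the statistical query model, the dimension can be removed from the exponent of the cost if and only if $p\ge1/2$ and $p+q\ge1$. The upper bound yields an estimate which is computed from data in $O(n^{\gamma d+2})$ operations. If both inequalities are strict and the response is sub-Gaussian, a neural network with a data-dependent initialization attains the optimal rate, up to a logarithmic factor, after a single run of gradient descent.

\section{Introduction}\label{se1}
\subsection{Scope of this article}
A regression function which is a sum of $r$ ridge functions on $\R^d$ can be estimated at a univariate rate. Braun, Kohler and Walk (2019) proved this for a neural network trained by gradient descent, for H\"older links of order $p\le1$. Their procedure is restarted about $n^{rd/(2p+1)}$ times from random directions, and they note that this number is very large. The dimension has left the exponent of the error, but it has entered the exponent of the computing time.

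Is this a defect of the procedure, or is it the price of the rate? We answer this question in the statistical query model, for the same range of $p$. The answer depends on the smoothness of the design density, which has no influence on the statistical rate.

\subsection{Nonparametric regression}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $Q\times\R$, where $Q=[0,1]^d$ and $d\ge2$. An estimate $m_n$ of $m(x)=\EXP\{Y|X=x\}$ is judged by its $L_2$ error $\int|m_n-m|^2\,d\PROB_X$. We write $[f]_p=\sup_{x\ne z}|f(x)-f(z)|/\|x-z\|^p$.

\begin{definition}\label{de1}
Let $p\in(0,1]$, $q\in[0,1]$, $C\ge2$ and $r\in\N$. The class $\cP=\cP(p,q,C,d,r)$ consists of all distributions of $(X,Y)$ with the following properties.
\begin{itemize}
\item[(i)] $X$ has a density $\varphi$ on $Q$ with $1/C\le\varphi\le C$ and $[\varphi]_q\le C$.
\item[(ii)] There are unit vectors $\bc_s\in\R^d$ and links $g_s:\R\to\R$ with $[g_s]_p\le C$ such that
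\[
m(x)=\sum_{s=1}^r g_s(\bc_s^Tx)\qquad(x\in Q).
\]
\item[(iii)] $\EXP\{Y^2|X\}\le C^2$ almost surely.
\end{itemize}
\end{definition}
For $q=0$ the density need not be continuous. The directions may be linearly dependent, and the links need not be monotone or satisfy any nondegeneracy condition.

We study \emph{individual} rates in the sense of Antos, Gy\"orfi and Kohler (2000). The estimate must work for every distribution in $\cP$, but the distribution stays fixed as $n\to\infty$, and the constant in the error bound may depend on it.

Cost is measured in the statistical query model of Kearns (1998). As in Feldman et al.\ (2017) and Feldman (2017), the accuracy of an answer corresponds to that of a mean of $n$ observations.

\begin{definition}\label{de2}
A query is a measurable function $h:Q\times\R\to\R$. A number $v$ is an admissible answer at level $n$ if $\EXP\{h(X,Y)^2\}=\infty$ or
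\[
|v-\EXP\{h(X,Y)\}|\le\sqrt{\EXP\{h(X,Y)^2\}/n}.
\]
An oracle is a rule which gives admissible answers. For each $n$, a statistical query algorithm puts queries to an oracle of level $n$ and then returns a function $m_n$. It may choose its queries adaptively, use randomization, know $p,q,C,d,r$, and do unlimited computation between queries.
\end{definition}
For example, each component of the gradient of an $L_2$ risk is one query.

\subsection{Main result of this article}
For $0<\alpha\le2p/(2p+1)$ set
\begin{equation}\label{gamma}
\gamma(\alpha)=\max\left\{0,\ \frac{\alpha(1-p-q)}{2p},\ \frac{\alpha-p}{2p}\right\}.
\end{equation}
We show that $n^{\gamma(\alpha)d+1}$ queries suffice for the individual rate $n^{-\alpha+\epsilon}$ on $\cP$, for every $\epsilon>0$ and every $r$. If $\kappa<\gamma(\alpha)d-1$, then $n^\kappa$ queries do not suffice for small $\epsilon$, even for $r=1$ and Gaussian noise. For statistical query algorithms whose cost has an exponent independent of $d$, this leaves three regimes in the stated range of $\alpha$.
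\begin{itemize}
\item If $p+q\ge1$ and $p\ge1/2$, the optimal rate $n^{-2p/(2p+1)}$ is attainable up to a factor $n^\epsilon$.
\item If $p+q\ge1$ and $p<1/2$, the best rate attainable in all dimensions is $n^{-p}$, up to a factor $n^\epsilon$. This remains so for the uniform design.
\item If $p+q<1$, no polynomial rate is attainable in all dimensions.
\end{itemize}
For instance, let $p=3/4$. With a density which is H\"older of order $1/4$, the optimal rate is nearly attained in $O(n^2)$ operations. With a density which is only bounded from above and below, the exponent of the number of queries is at least $d/10-1$.

Formula (\ref{gamma}) has the following explanation. The rate $n^{-\alpha}$ requires the links up to frequency $N=n^{\alpha/(2p)}$. A ripple of frequency $N$ may have height $N^{-p}$ in a link and height $N^{-q}$ in the density. The product of two such ripples has a non-oscillating part of size $N^{-p-q}$, and this part can imitate a rotation of the direction. Because of this effect and of the noise, lower frequencies determine a direction only up to
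\[
\delta=N^{-p-q}+n^{-1/2}.
\]
About $\max\{1,N\delta\}^d\approx n^{\gamma(\alpha)d}$ candidates for the frequency vector of the ripple remain. The lower bound builds this imitation into one distribution at infinitely many scales. The upper bound shows that the accuracy $\delta$ can be reached at each scale without estimating the density.

\subsection{Discussion of related results}
Projection pursuit regression goes back to Friedman and Stuetzle (1981). Univariate rates for estimates defined by nonconvex minimization can be found in Chen (1991) and in Section 22.3 of Gy\"orfi et al.\ (2002). The estimates of Braun, Kohler and Walk (2019) and of Braun, Kohler and Krzy\.zak (2019) replace the minimization by about $n^{rd/(2p+1)}$ random choices of the directions. For $r=1$, Ga\"iffas and Lecu\'e (2007) aggregate over a grid on the sphere, whose size also has $d$ in the exponent.

Faster methods are known under stronger assumptions. Hristache, Juditsky and Spokoiny (2001) refine an estimate of a single direction iteratively when the link is twice differentiable. Lanteri, Maggioni and Vigogna (2022) obtain the univariate rate, up to logarithmic factors, in quasilinear time for $r=1$ and $p\in[1/2,2]$. Their assumptions include a linear conditional mean of the design and a coarsely monotone link. Their condition $p\ge1/2$ is the one under which a root-$n$ accurate direction suffices; our lower bound shows that this value is a real barrier in our setting. Bietti et al.\ (2022) and Oko et al.\ (2024) prove that gradient methods find the directions for Gaussian design. For general designs, Peng, Zhu and Xie (2026) prove convergence of gradient descent to stationary points.

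Computational lower bounds for index models usually let $d$ tend to infinity; see Damian et al.\ (2024). That a hidden frequency is hard to find is well known; see Blum et al.\ (1994), Shamir (2018) and Song, Zadik and Bruna (2021). Our counting argument is of this type. It does not by itself give an individual lower bound, since a fixed link has low frequencies which reveal its direction. We hide these by perturbing the density and the regression function together. Such joint perturbations occur in the statistical lower bounds for functionals of Robins et al.\ (2009). To our knowledge, the computational threshold $p+q=1$ and the exponent (\ref{gamma}) are new.

Our algorithm combines several known ideas. Iterative hard thresholding was analyzed by Blumensath and Davies (2009), and the benefit of keeping more coefficients than necessary by Jain, Tewari and Kar (2014) and Shen and Li (2018). Ridge functions are separated by directional derivatives in Diaconis and Shahshahani (1984). Fornasier, Vyb\'iral and Daubechies (2021) find directions in the span of derivative tensors, and Liu (2025) finds them by a search in frequency space which uses function values at chosen points. The main additional ingredient here is that thresholded gradient descent contracts in a Sobolev norm of negative order. This improves the bias of the directions from $N^{-p}$ to nearly $N^{-p-q}$.

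\subsection{Notation}
We set $\ell=\lceil\log n\rceil$ and $z_+=\max\{z,0\}$. The Euclidean norm of a vector or tensor is $\|\cdot\|$. The tensor of all derivatives of order $r$ is $\nabla^r$, and $\partial_v$ is the derivative along $v$. On the torus $\mathbb T=[-1,1]^d$ we use Lebesgue measure, the norm $\|\cdot\|_2$, the orthonormal basis $e_\xi(z)=2^{-d/2}e^{i\pi\xi^Tz}$ $(\xi\in\Z^d)$ and the coefficients $\hat f(\xi)=\langle f,e_\xi\rangle$. The projection onto the frequencies in $\Xi\subset\Z^d$ is $\Pi_\Xi$. A \emph{shell} is a set $\{\xi\in\Z^d:j\le\|\xi\|<j+1\}$ with $j\in\N_0$. Constants $c$ and those implied by $\lesssim$ and $O(\cdot)$ do not depend on $n$.

\subsection{Outline}
Section \ref{se2} describes the estimate, Section \ref{se3} states the results, and Section \ref{se4} contains the proofs.

\section{Definition of the estimate}\label{se2}
Fix $\alpha\in(0,2p/(2p+1)]$ and a number $R\in\N$ of stages. Set
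\[
\nu=\frac{\alpha}{2p},\qquad N=n^\nu,\qquad \eta=\frac{\alpha}{8R},\qquad L=\lceil n^\eta\rceil,\qquad J=r+\lceil10d^2/\eta\rceil,
\]
\[
\delta_0=1,\qquad N_j=N^{j/R},\qquad\delta_j=L^3\big(N_j^{-p-q}+n^{-1/2}\big)\qquad(j=1,\dots,R).
\]
Since $N_1^p=n^{4\eta}$, we have $\delta_j\to0$ for $j\ge1$. We use the window
\[
\chi(z)=\prod_{i=1}^d\big(z^{(i)}(1-z^{(i)})\big)_+^J,
\]
which belongs to $C^{J-1}(\R^d)$ and vanishes outside $Q$.

A \emph{chart} is a map $\Phi(z)=v+Dz$, where $v\in\{0,1\}^d$ and $D$ is diagonal with entries $(1-2v^{(i)})2^{-k_i}$, $k_i\in\{0,\dots,2\ell\}$. Its volume is $V=|\det D|$, and its core is $\Phi((1/4,1/2)^d)$. There are $O(\ell^d)$ charts, among them the identity. Their cores are disjoint and cover $Q$ up to a set of measure $O(1/n)$. For a given chart define on $\mathbb T$
\[
w(z)=\varphi\big(\Phi(|z^{(1)}|,\dots,|z^{(d)}|)\big),\qquad \mu(z)=\chi(z)\,m(\Phi(z)),
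\]
where $\mu=0$ outside $Q$. With $Z=\Phi^{-1}(X)$ we have, for every trigonometric polynomial $f$,
\begin{equation}\label{query}
\langle w(\mu-f),e_\xi\rangle
=\EXP\bigg\{\frac{1_Q(Z)}{V}\Big(\chi(Z)\,Y\,\overline{e_\xi}(Z)-\sum_{\varsigma\in\{-1,1\}^d}(f\overline{e_\xi})(\varsigma Z)\Big)\bigg\},
\end{equation}
where $\varsigma Z$ is the componentwise product. So this quantity is obtained from two real queries.

\medskip\noindent\emph{The basic routine.}
Let $\Phi$ be a chart, $L\le M\le N$, $\delta>0$, and let $\cC\subset\R^d$ be a finite list. Define the search set
\[
\Xi=\big\{\xi\in\Z^d:\ \|\xi\|\le M+L,\ \ \dist(\xi,\R D\theta)\le M\delta+L\text{ for some }\theta\in\cC\cup\{0\}\big\}.
\]
Let $H$ keep the $L$ Fourier coefficients of largest modulus in each shell and set all others to zero. Starting from $f_0=0$, compute
\begin{equation}\label{iht}
f_{t+1}=H\Big(f_t+\frac1C\sum_{\xi\in\Xi}v_t(\xi)\,e_\xi\Big)\qquad(0\le t<\ell^2),
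\end{equation}
where $v_t(\xi)$ is the answer to (\ref{query}) for $f=f_t$. This is thresholded gradient descent for $\int w|f-\mu|^2$. The last iterate is called $\Fit(\Phi,M,\cC,\delta)$.

\medskip\noindent\emph{The directions.}
Set $\cC_0=\{0\}$. For $j=1,\dots,R$ compute $f=\Fit(\mathrm{id},N_j,\cC_{j-1},\delta_{j-1})$ and the tensors
\[
\tilde G_k=\operatorname{Re}\int_Q f(x)\,\frac{\nabla^r(\chi(x)^2x^k)}{\chi(x)}\,dx\qquad(k\in\{0,\dots,\ell\}^d),
\]
where $x^k$ is the monomial with multi-index $k$. Let $\cC_j$ consist of all $\theta\in(\delta_j/\sqrt d)\Z^d$ which satisfy $|\|\theta\|-1|\le\delta_j$, $\dist(\theta,\cC_{j-1})\le\delta_{j-1}+\delta_j$ and
\begin{equation}\label{test}
\min_u\Big(\big\|\theta^{\otimes r}-\sum_ku_k\tilde G_k\big\|^2+\delta_j^2\|u\|^2\Big)\le\ell^2\delta_j^2.
\end{equation}
If there are more than $L$ such points, keep any $L$ of them.

\medskip\noindent\emph{The estimate.}
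For each chart with $V\ge L^2N/n$ compute $f=\Fit(\Phi,N,\cC_R,\delta_R)$. On its core let $m_n$ be the truncation of $(\operatorname{Re}f/\chi)\circ\Phi^{-1}$ to $[-C,C]$. Elsewhere set $m_n=0$. For $n$ below a threshold depending only on the fixed parameters, we ask no queries and set $m_n=0$.

\medskip\noindent\emph{Computation from data.}
Given a sample of size $n$, run the algorithm at level $n'=\lfloor n/\ell^{d+5}\rfloor$. In each step (\ref{iht}) take $\ell^2$ unused blocks of $4n'$ observations, and answer each real query of this step by the median of its block means. There are $O(\ell^{d+2})$ steps, so the sample suffices for large $n$. The result is called $\tilde m_n$.

\medskip\noindent\emph{A neural network estimate.}
Take $\alpha=2p/(2p+1)$ and compute $\cC_R$ from one half of the sample. Normalize its elements, and select a maximal subset in which any two vectors satisfy $\|\theta\pm\theta'\|>n^{-\nu}$ for both signs. Delete or add unit vectors so that exactly $r$ remain. Append a fixed finite set $\Theta$ of unit vectors such that every polynomial of degree less than $2r$ is a sum of polynomials in $\theta^Tx$, $\theta\in\Theta$. Such a set exists because powers of linear forms span the polynomials. This gives directions $\bar\bc_1,\dots,\bar\bc_{\bar r}$ with $\bar r=r+|\Theta|$.

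To the other half apply the estimate of Braun, Kohler and Walk (2019), with the parameters of their Theorem 1 for $\bar r$ terms, but with a single run which uses these directions in place of random ones. It is a network with one hidden layer of logistic neurons, about $(n/(\log n)^3)^{1/(2p+1)}$ for each direction. The outer weights start at zero, all weights are trained by gradient descent for a penalized empirical $L_2$ risk, and the output is truncated at a multiple of $\log n$. The result is called $m_n^{net}$.

\section{Main results}\label{se3}
In this section $d\ge2$, $r\in\N$, $p\in(0,1]$, $q\in[0,1]$, $C\ge2$ and $0<\alpha\le2p/(2p+1)$ are fixed, and $\gamma(\alpha)$ is given by (\ref{gamma}). Arithmetic operations, comparisons and elementary functions have unit cost.

\begin{theorem}\label{th1}
Let $\epsilon>0$ and choose $R>\max\{1/\epsilon,\,3d/(1-\nu)\}$.

\noindent\textbf{a)} The algorithm of Section \ref{se2} asks at most $n^{\gamma(\alpha)d+1}$ queries. For every distribution in $\cP$ there is a constant $c$ such that, for all $n\ge2$ and all admissible answers,
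\[
\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\le c\cdot n^{-\alpha+\epsilon}.
\]
\textbf{b)} The estimate $\tilde m_n$ is computed in $O(n^{\gamma(\alpha)d+2})$ operations. For every distribution in $\cP$ its expected $L_2$ error is $O(n^{-\alpha+\epsilon})$.
\end{theorem}

\begin{theorem}\label{th2}
Let $\kappa\ge0$, and consider any statistical query algorithm which asks at most $n^\kappa$ queries. In each of the following statements the distributions have $r=1$, and $Y-m(X)$ is standard normal and independent of $X$.

\noindent\textbf{a)} If $\kappa<\gamma(\alpha)d-1$, there are one distribution in $\cP$ and oracles for it such that
\begin{equation}\label{lower}
\limsup_{n\to\infty}\ n^\alpha\cdot\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)=\infty.
\end{equation}
If $\kappa<d(\alpha-p)/(2p)-1$, then $X$ can be taken uniform on $Q$.

\noindent\textbf{b)} If $\kappa<d\alpha/(2p)-1$, then (\ref{lower}) holds for some distribution with a discrete design on $Q$ which satisfies (ii) and (iii) of Definition \ref{de1}, and for some oracles.

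\noindent\textbf{c)} If $\kappa<d\alpha/(2p)-1$, then for every large $n$ there are a distribution in $\cP$ with uniform design, depending on $n$, and an oracle for which the expected $L_2$ error is at least $n^{-\alpha}\log n$.
\end{theorem}

The function $\gamma$ is continuous, and $\gamma(\alpha)=0$ holds exactly when $p+q\ge1$ and $\alpha\le p$. Hence parts a) of the two theorems imply:

\begin{corollary}
The following are equivalent.
\begin{itemize}
\item[(1)] There is a $\kappa$ such that, for every $d\ge2$ and $\epsilon>0$, some statistical query algorithm with at most $n^\kappa$ queries has expected $L_2$ error $O(n^{-\alpha+\epsilon})$ for each distribution in $\cP(p,q,C,d,r)$ and all oracles.
\item[(2)] $p+q\ge1$ and $\alpha\le p$.
\end{itemize}
\end{corollary}

In the interior of the favourable region the factor $n^\epsilon$ can be replaced by a logarithmic one.

\begin{theorem}\label{th3}
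Let $p>1/2$ and $p+q>1$, and let $R$ be sufficiently large, depending on $p,q,d$. Then $m_n^{net}$ is computed in $O(n^3)$ operations. For every distribution in $\cP$ with $\EXP\{e^{c'Y^2}\}<\infty$ for some $c'>0$, there is a constant $c$ such that, for large $n$,
\[
\EXP\int|m_n^{net}(x)-m(x)|^2\,\PROB_X(dx)\le c\cdot\left(\frac{(\log n)^3}{n}\right)^{\frac{2p}{2p+1}}.
\]
\end{theorem}

\noindent\textbf{Remark 1.}
Braun, Kohler and Walk (2019) allow any bounded design. By Theorem \ref{th2} b), the exponent $d/(2p+1)$ of their number of restarts for $r=1$ is then necessary for statistical query algorithms, up to subtracting one. By part c), the same holds for the uniform design if the error bound has to be uniform in $m$. So the improvement in Theorem \ref{th1} needs both an assumption on the design and a constant which depends on the distribution.

\medskip\noindent\textbf{Remark 2.}
Theorem \ref{th2} uses no complexity-theoretic conjecture, but it concerns only statistical query algorithms. The upper bounds are asymptotic in $n$. Their constants grow quickly with $d$, $r$ and $R$, and the algorithm uses $p,q,C$ and $r$. In Theorem \ref{th3} the directions are found by (\ref{iht}) and (\ref{test}), before the network is trained.

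\section{Proofs}\label{se4}
In Subsections \ref{s41}--\ref{s43} we fix a distribution in $\cP$ and take $n$ large. All bounds are uniform over the charts and the admissible answers. Note that $|m|\le C$ on $Q$. After merging terms with parallel directions we have
\[
m(x)=\sum_{s=1}^{r'}g_s(\bc_s^Tx),\qquad 1\le r'\le r,
\]
with pairwise non-parallel $\bc_s$ and $[g_s]_p\le rC$. Let $S$ be the set of those $s$ for which $g_s$ is not a polynomial of degree less than $2r$ on the interval $\bc_s^TQ$. We call $(\cC,\delta)$ \emph{correct} if $\dist(\bc_s,\cC)\le\delta$ for all $s\in S$.

\subsection{Thresholded gradient descent in a weak norm}\label{s41}
The first lemma is a simple version of a bound of Shen and Li (2018).

\begin{lemma}\label{le1}
Let $x$ and $z$ be complex vectors of the same length, where $x$ has at most $k\le L/2$ nonzero entries. Let $A$ index the $L$ entries of $z$ of largest modulus, or all entries if there are fewer, and let $U=A\cup\operatorname{supp}x$. Write $z_A$ for $z$ with the entries outside $A$ set to zero. Then
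\[
\|z_A-x\|\le\big(1+\sqrt{2k/L}\big)\,\|(z-x)_U\|.
\]
\end{lemma}
\noindent\textbf{Proof.}
With $B=U\setminus A$ we have $z_A-x=(z-x)_U-z_B$. If $B\ne\emptyset$, then $A\setminus\operatorname{supp}x$ has at least $L/2$ elements $i$, and each satisfies $|z_i-x_i|=|z_i|\ge\max_{j\in B}|z_j|$. Since $|B|\le k$, we get $\|z_B\|^2\le(2k/L)\|(z-x)_U\|^2$. \hfill$\Box$

\medskip
For $\tau,\beta\in(0,1)$ let $\Omega(\xi)=(1+\beta^2\|\xi\|^{2\tau})^{1/2}$, and for $\tau=0$ let $\Omega=1$. Define
\[
\|f\|_{(\pm\tau)}^2=\sum_{\xi\in\Z^d}\Omega(\xi)^{\pm2}\,|\hat f(\xi)|^2.
\]
On a shell, $\|\xi\|^\tau$ varies by at most one, so $\Omega$ varies by a factor of at most $1+\beta$.

\begin{lemma}\label{le2}
Let $\tau=0$ or $0<\tau<q$, and set $b=1-w/C$. If $\beta=\beta(\tau,q,C,d)$ is small enough, then
\[
(1+\beta)\,\|bf\|_{(-\tau)}\le\Big(1-\frac1{2C^2}\Big)\|f\|_{(-\tau)}\qquad(f\in L_2(\mathbb T)).
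\]
\end{lemma}
\noindent\textbf{Proof.}
We have $0\le b\le1-C^{-2}$, which settles the case $\tau=0$. Let $\tau>0$. By Parseval's identity and scaling,
\[
|u|_\tau^2:=\sum_\xi\|\xi\|^{2\tau}|\hat u(\xi)|^2=c_{d,\tau}\int_{\R^d}\frac{\|u(\cdot+y)-u\|_2^2}{\|y\|^{d+2\tau}}\,dy.
\]
Since $w$ is defined by reflection, its periodic extension is H\"older of order $q$. Hence
\[
\|(bu)(\cdot+y)-bu\|_2\le(1-C^{-2})\|u(\cdot+y)-u\|_2+\min\{1,\|y\|^q\}\,\|u\|_2.
\]
The function $\min\{1,\|y\|^{2q}\}\|y\|^{-d-2\tau}$ is integrable because $0<\tau<q$. So Minkowski's inequality gives $|bu|_\tau\le(1-C^{-2})|u|_\tau+c\|u\|_2$. As $\|u\|_{(\tau)}^2=\|u\|_2^2+\beta^2|u|_\tau^2$, we obtain
\[
\|bu\|_{(\tau)}\le(1-C^{-2}+c\beta)\,\|u\|_{(\tau)},
\]
with $c$ independent of $\beta$. Multiplication by $b$ is self-adjoint in $L_2(\mathbb T)$, so the same bound holds in the dual norm $\|\cdot\|_{(-\tau)}$. Now take $\beta$ small. \hfill$\Box$

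\medskip
From now on $\tau$ is $0$ or $\bar q=(q-\eta)_+$, and $\beta$ is fixed as in Lemma \ref{le2}. We show next that $\mu$ is concentrated on few frequencies in each shell.

\begin{lemma}\label{le3}
Let $\Phi$ be a chart, $L\le M\le N$ and $W=L^{1/(2d)}$. Let $\Lambda$ be the set of all $\xi\in\Z^d$ within distance $W$ of $\{0\}\cup\{tD\bc_s:|t|\le M,\ s\in S\}$, and set $\mu^*=\Pi_\Lambda\mu$. Then each shell contains $O(\sqrt L)$ points of $\Lambda$, and $\|\mu-\mu^*\|_2\lesssim M^{-p}$. If $\Phi$ is the identity, then also $\|\mu-\mu^*\|_{(-\bar q)}\lesssim M^{-p-\bar q}$.
\end{lemma}
\noindent\textbf{Proof.}
A point of $\Lambda$ with $j\le\|\xi\|<j+1$ is within $2W+1$ of $0$ or of one of the points $\pm jD\bc_s/\|D\bc_s\|$. There are $O(W^d)=O(\sqrt L)$ such lattice points. Note also that $W^{d+1-J}\le n^{1-5d}$ by the choice of $J$.

Change $g_s$ outside $[-\sqrt d,\sqrt d]$ so that it has compact support and is still H\"older of order $p$. Convolve it with $Mk(M\,\cdot)$, where $k$ is a Schwartz function with integral one and spectrum in $[-\pi,\pi]$. The result $g_s^\circ$ satisfies
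\[
\|g_s-g_s^\circ\|_\infty\lesssim M^{-p},\qquad g_s^\circ(u)=\int_{-M}^Ma_s(t)e^{i\pi tu}\,dt,\qquad\|a_s\|_\infty\lesssim1.
\]
Let $\mu^\circ$ be defined like $\mu$, with $g_s^\circ$ in place of $g_s$ for $s\in S$. Since $\chi\in C^{J-1}$, the $\xi$-th coefficient of $\chi\cdot\exp(i\pi t\bc_s^T\Phi)$ is $O((1+\|\xi-tD\bc_s\|)^{1-J})$. The terms with $s\notin S$ are products of $\chi$ and a polynomial, and their coefficients are $O((1+\|\xi\|)^{1-J})$. Therefore
\[
\|\mu-\mu^*\|_2\le\|\mu-\mu^\circ\|_2+\|\mu^\circ-\Pi_\Lambda\mu^\circ\|_2\lesssim M^{-p}+MW^{d+1-J}\lesssim M^{-p}.
\]

Now let $\Phi$ be the identity. By the last bound, the frequencies with $\|\xi\|>M$ contribute $O(M^{-p-\bar q})$ to $\|\mu-\mu^*\|_{(-\bar q)}$. If $\|\xi\|\le M$ and $\xi\notin\Lambda$, then $\|\xi\|>W$, and for each $s\in S$ the component of $\xi$ orthogonal to $\bc_s$ is longer than $W$. The function $g_s(\bc_s^Tx)$ is constant along this component. Integrating by parts $J-1$ times along it, for each $s\in S$, gives $|\hat\mu(\xi)|\lesssim W^{1-J}$. These frequencies contribute $O(n^{d/2}W^{1-J})=O(n^{-2})$, and $n^{-2}\le M^{-p-\bar q}$. \hfill$\Box$

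\begin{lemma}\label{le4}
Let $(\cC,\delta)$ be correct, $L\le M\le N$ and $V\ge L^2N/n$. Then $f=\Fit(\Phi,M,\cC,\delta)$ satisfies
\begin{equation}\label{strong}
\|f-\mu\|_2\lesssim M^{-p}+\sqrt{LM/(nV)}.
\end{equation}
If $\Phi$ is the identity, then also
\begin{equation}\label{weak}
\|f-\mu\|_{(-\bar q)}\lesssim L^2\big(M^{-p-q}+n^{-1/2}\big).
\end{equation}
\end{lemma}
\noindent\textbf{Proof.}
Take $\Lambda$ and $\mu^*$ from Lemma \ref{le3}. Correctness implies $\Lambda\subset\Xi$, because $W\le L$ and the entries of $D$ are at most one in modulus. Hence the argument $z$ of $H$ in (\ref{iht}) satisfies
\[
z-\mu^*=\Pi_\Xi\big(b(f_t-\mu^*)+(1-b)(\mu-\mu^*)\big)+E_t,
\]
where $E_t$ collects the errors of the answers. On $Q$ the density of $Z$ is at most $CV$. So the random variable in (\ref{query}) has second moment $O((1+\|f\|_2^2)/V)$, and
\[
|\hat E_t(\xi)|\lesssim(1+\|f_t\|_2)/\sqrt{nV}\qquad(\xi\in\Xi).
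\]
We apply Lemma \ref{le1} on each shell, with $x$ the coefficients of $\mu^*$. The set $U$ has at most $2L$ points in each shell, and $\Xi$ meets only the first $3M$ shells. Since $\Omega$ varies by a factor of at most $1+\beta$ on a shell, Lemma \ref{le2} yields
\begin{equation}\label{rec}
\|f_{t+1}-\mu^*\|_{(-\tau)}\le\Big(1-\frac1{3C^2}\Big)\|f_t-\mu^*\|_{(-\tau)}+c\,\|\mu-\mu^*\|_{(-\tau)}+c\,(1+\|f_t\|_2)\,\sigma_\tau,
\end{equation}
where
\[
\sigma_\tau^2=\frac{L}{nV}\sum_{1\le j\le3M}j^{-2\tau}.
\]
Here the factor $1+O(L^{-1/4})$ from Lemma \ref{le1} has been absorbed.

First let $\tau=0$. We have $\sigma_0^2\le3/L\to0$ and $\|f_t\|_2\le\|\mu\|_2+\|f_t-\mu^*\|_2$. So (\ref{rec}) gives
\[
\|f_{t+1}-\mu^*\|_2\le\Big(1-\frac1{4C^2}\Big)\|f_t-\mu^*\|_2+c\,(M^{-p}+\sigma_0).
\]
This shows $\sup_t\|f_t\|_2\lesssim1$, and after $\ell^2$ steps it gives (\ref{strong}).

Now let $\Phi$ be the identity and $\tau=\bar q$. Since $M^{2p+1}\le n$,
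\[
\sigma_{\bar q}^2\lesssim\frac{L\ell}{n}\big(1+M^{1-2\bar q}\big)\le L\ell\,\big(n^{-1}+M^{-2p-2\bar q}\big).
\]
Iterating (\ref{rec}), and using Lemma \ref{le3} and $M^{-\bar q}\le LM^{-q}$, we obtain (\ref{weak}). \hfill$\Box$

\subsection{Identification of the directions}\label{s42}
For $\psi\in C^r(\R^d)$ vanishing outside $Q$ set $G(\psi)=\int_Qm\,\nabla^r\psi\,dx$. For $k\in\N_0^d$ set $G_k=G(\chi^2x^k)$. These tensors do not depend on $n$.

\begin{lemma}\label{le5}
Every $G_k$ is a linear combination of $\bc_1^{\otimes r},\dots,\bc_{r'}^{\otimes r}$. For $s\in S$, the tensor $\bc_s^{\otimes r}$ is a finite linear combination of the $G_k$.
\end{lemma}
\noindent\textbf{Proof.}
If $v\perp\bc_t$ and $u\in C^1$ has compact support, then $\int g_t(\bc_t^Tx)\,\partial_vu\,dx=0$ by Fubini's theorem. Consequently
\[
G(\psi)=\sum_{t=1}^{r'}\Gamma_t(\psi)\,\bc_t^{\otimes r},\qquad\Gamma_t(\psi)=\int g_t(\bc_t^Tx)\,\partial_{\bc_t}^r\psi(x)\,dx,
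\]
which proves the first claim.

Let $s\in S$. The distributional derivative of $g_s$ of order $r+r'-1<2r$ is not zero on the interior of $\bc_s^TQ$. So there is a smooth $\psi_0$ with compact support in $(0,1)^d$ such that
\[
I=\int g_s(\bc_s^Tx)\,\partial_{\bc_s}^{r+r'-1}\psi_0(x)\,dx\ne0.
\]
For $t\ne s$ let $v_t=\bc_s-(\bc_s^T\bc_t)\bc_t$, and set $\psi=(\prod_{t\ne s}\partial_{v_t})\psi_0$. Then $\Gamma_t(\psi)=0$ for $t\ne s$, and $\Gamma_s(\psi)=I\prod_{t\ne s}v_t^T\bc_s\ne0$. Thus $G(\psi)$ is a nonzero multiple of $\bc_s^{\otimes r}$. The function $\psi/\chi^2$ is smooth, hence a limit of polynomials in $C^r(Q)$. So $G(\psi)$ lies in the closure of the span of the $G_k$. This span has finite dimension and is therefore closed. \hfill$\Box$

\begin{lemma}\label{le6}
Let $R$ be as in Theorem \ref{th1}. For large $n$ and $j=1,\dots,R$, the pair $(\cC_j,\delta_j)$ is correct, and every $\theta\in\cC_j$ is within $O(\ell\delta_j)$ of one of $\pm\bc_1,\dots,\pm\bc_{r'}$.
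\end{lemma}
\noindent\textbf{Proof.}
The choice of $R$ ensures $L^2N\le n$ and $L\le N_1$ for large $n$. The pair $(\cC_0,\delta_0)$ is correct. Assume that $(\cC_{j-1},\delta_{j-1})$ is correct.

The entries of $\nabla^r(\chi^2x^k)/\chi$ are polynomials on $Q$ which vanish on its boundary. For $k\in\{0,\dots,\ell\}^d$, they and their first derivatives are $O(\ell^{r+1})$. Their extensions by zero therefore have norm $O(\ell^{r+1})$ in $\|\cdot\|_{(\bar q)}$. Replacing $f$ by $\mu$ in the definition of $\tilde G_k$ gives $G_k$. So duality and (\ref{weak}) imply
\begin{equation}\label{mom}
\Big(\sum_{k\in\{0,\dots,\ell\}^d}\|\tilde G_k-G_k\|^2\Big)^{1/2}\le c\,\ell^{d+r+1}L^2\big(N_j^{-p-q}+n^{-1/2}\big)\le\delta_j.
\end{equation}

Let $s\in S$, and let $\theta$ be the grid point nearest to $\bc_s$. Then $\|\theta-\bc_s\|\le\delta_j$, so $\theta$ satisfies the first two conditions in the definition of $\cC_j$. By Lemma \ref{le5}, $\bc_s^{\otimes r}=\sum_ku_k^*G_k$ for a finitely supported $u^*$ which does not depend on $n$. By (\ref{mom}), the expression in (\ref{test}) at $u=u^*$ is $O(\delta_j^2)$. Hence $\theta$ passes the test for large $n$.

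Conversely, let $\theta$ satisfy $|\|\theta\|-1|\le\delta_j$ and (\ref{test}), with minimizer $u$. Then $\|u\|\le\ell$, and (\ref{mom}) gives
\[
\big\|\theta^{\otimes r}-\sum_ku_kG_k\big\|\le2\ell\delta_j.
\]
Choose unit vectors $v_t\perp\bc_t$ with $v_t^T\theta=\dist(\theta,\R\bc_t)$. By Lemma \ref{le5}, the tensor $v_1\otimes\dots\otimes v_{r'}\otimes\theta^{\otimes(r-r')}$ is orthogonal to every $G_k$. Taking the inner product with it yields
\[
\prod_{t=1}^{r'}\dist(\theta,\R\bc_t)\lesssim\ell\delta_j.
\]
The lines $\R\bc_t$ are distinct and $\|\theta\|\ge1/2$, so all factors but one are bounded below by a positive constant. Hence $\theta$ is within $O(\ell\delta_j)$ of some $\pm\bc_t$. In particular, only $O(\ell^d)$ grid points pass. For large $n$ this is at most $L$, so none of them is deleted. \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}\label{s43}
\textbf{a)} By Lemma \ref{le6}, (\ref{strong}) holds with $M=N$ for each chart which is used. As $\chi$ is bounded below on $(1/4,1/2)^d$, the core of such a chart contributes $O(VN^{-2p}+LN/n)$ to the $L_2$ error. The rest of $Q$ has measure $O(\ell^dL^2N/n)$. Since $N/n\le N^{-2p}=n^{-\alpha}$,
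\begin{equation}\label{final}
\int|m_n-m|^2\,d\PROB_X\lesssim\ell^dL^2n^{-\alpha}.
\end{equation}
This gives the error bound, because $2\eta<1/R<\epsilon$. The finitely many small $n$ are covered by $|m_n-m|\le2C$.

We count the queries, writing $\gamma=\gamma(\alpha)$. For $1\le j\le R$ we have $\delta_{j-1}\le N_1^2\delta_j$ and
\[
N_j\delta_j=L^3\big(N_j^{1-p-q}+N_jn^{-1/2}\big)\le2L^3n^\gamma.
\]
So each search set lies in at most $L+1$ cylinders of length $O(N)$ and radius $O(N_1^2L^3n^\gamma)$. Using $L\le2N_1^{1/4}$ and $N_1\le n^{1/R}$, we find
\begin{equation}\label{size}
|\Xi|\lesssim n^{\gamma(d-1)+\nu+3d/R},
\end{equation}
whatever the answers are. There are $O(\ell^{d+2})$ steps with $2|\Xi|$ queries each, and $\nu+3d/R<1$. This proves the bound on the number of queries.

\medskip\noindent
\textbf{b)} The queries of a step are independent of the blocks used to answer them. By Chebyshev's inequality, a block mean is admissible at level $n'$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be admissible with probability at most $e^{-\ell^2/8}$. Hence, for large $n$, all answers are admissible with probability at least $1-1/n$. On this event (\ref{final}) holds with $n'$ in place of $n$, and otherwise the error is at most $4C^2$. This proves the error bound.

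The lattice points of a cylinder can be listed slice by slice along the largest coordinate of its axis. In one step, $f_t$ and the $e_\xi$ are evaluated at $O(n)$ points. So the cost of a step is $O(n)$ times the bound in (\ref{size}). The integrals in $\tilde G_k$ are integrals of polynomials times exponentials over $Q$ and have closed forms. In each stage the test (\ref{test}) is applied to $O(LN_1^{2d})$ points, and it is a ridge regression with $O(\ell^d)$ variables. The total is $O(n^{\gamma d+2})$. \hfill$\Box$

\subsection{Two auxiliary results for the lower bound}
The first is Bessel's inequality with amplitudes which depend on the frequency.

\begin{lemma}\label{le7}
Let $\cZ\subset\Z^d$ and $j\in\Z\setminus\{0\}$. Let $A_\xi$ $(\xi\in\cZ)$ be smooth functions on $[-1,2]^d$ whose derivatives of orders $0,\dots,d+1$ are bounded by $B$. Then, for $u\in L_2(Q)$,
\[
\sum_{\xi\in\cZ}\Big|\int_Qu(x)A_\xi(x)e^{2\pi ij\xi^Tx}\,dx\Big|^2\le c_dB^2\int_Q|u|^2\,dx.
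\]
\end{lemma}
\noindent\textbf{Proof.}
Multiply $A_\xi$ by a fixed smooth cutoff which equals one on $Q$ and has support in $(-1,2)^d$. Expanding the product in a Fourier series gives $A_\xi(x)=\sum_{k\in\Z^d}a_{\xi,k}e^{2\pi ik^Tx/3}$ on $Q$, with $|a_{\xi,k}|\le cB(1+\|k\|)^{-d-1}$. Apply Bessel's inequality to $u(x)e^{2\pi ik^Tx/3}$ for each $k$, and sum over $k$ by Minkowski's inequality. \hfill$\Box$

\medskip
The second shows that a shift of a cosine can be undone, as far as finitely many moments are concerned, by reweighting its phase. Let $U$ be uniform on $[0,2\pi]$.

\begin{lemma}\label{le8}
For $K\in\N$ there is a real function $\Psi(t,\vartheta)$, a polynomial of degree at most $K$ in each of $t$ and $\cos\vartheta$, such that $\Psi(0,\cdot)=1$ and
\[
\EXP\{\Psi(t,U)\,(t+\cos U)^k\}=\EXP\{\cos^kU\}\qquad(t\in\R,\ k=0,\dots,K).
\]
\end{lemma}
\noindent\textbf{Proof.}
Let $T_0=1,T_1,T_2,\dots$ be the orthonormal polynomials for the law of $\cos U$, and set
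\[
\Psi(t,\vartheta)=\sum_{j=0}^K\EXP\{T_j(\cos U-t)\}\,T_j(\cos\vartheta).
\]
Then $\Psi(0,\cdot)=1$. The identity $\EXP\{\Psi(t,U)T(\cos U)\}=\EXP\{T(\cos U-t)\}$ holds for $T=T_0,\dots,T_K$, hence for all polynomials of degree at most $K$. Take $T(z)=(t+z)^k$. \hfill$\Box$

\subsection{Hiding a rotation of the direction}
In this and the next subsection the noise is standard normal and independent of $X$. A \emph{smooth model} is a triple $(\varphi,g,\bc)$ with $\|\bc\|=1$, $\varphi\in C^\infty(\R^d)$ and $g\in C^\infty(\R)$, such that
\[
\int_Q\varphi\,dx=1,\qquad\tfrac12<\varphi<2\ \text{ on }Q,\qquad[\varphi|_Q]_q<2,\qquad\|g\|_\infty<1,\qquad[g]_p<2.
\]
It defines a distribution in $\cP$ with $m(x)=g(\bc^Tx)$.

\begin{lemma}\label{le9}
Let $0\le\kappa<\gamma(\alpha)d-1$. Fix an algorithm with at most $n^\kappa$ queries and a smooth model $(\varphi,g,\bc)$. For all large $n$ there is a smooth model $(\varphi_n,g_n,\bc_n)$ with the following properties.

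\noindent\textbf{a)} As $n\to\infty$, $\varphi_n\to\varphi$ uniformly on $Q$, $g_n\to g$ uniformly, and $\bc_n\to\bc$. If $\kappa<d(\alpha-p)/(2p)-1$, then $\varphi_n=\varphi$.

\noindent\textbf{b)} Let $P$ be any distribution whose design density and regression function are within $1/n$ of those of $(\varphi_n,g_n,\bc_n)$, uniformly on $Q$. Then, for some oracle of level $n$ for $P$, the expected $L_2$ error of the algorithm is at least $n^{-\alpha}\log n$.
\end{lemma}
\noindent\textbf{Proof.}
Constants may depend on the given model.

\emph{First step: the alternatives.}
Choose $\alpha'<\alpha$ close to $\alpha$ and set $N=n^{\alpha'/(2p)}$ and $a=N^{-p}/\ell$. Fix $K\in\N$ with $(K+1)\alpha'\ge2$, so that $(a\ell)^{K+1}\le1/n$. There are two cases.
\begin{itemize}
\item[(A)] If $\kappa+1<d(\alpha-p)/(2p)$, set $\delta=n^{-1/2}/\ell^2$ and $\Psi=1$.
\item[(B)] Otherwise $\kappa+1<d\alpha(1-p-q)/(2p)$. Set $\delta=N^{-p-q}/\ell^2$ and take $\Psi$ from Lemma \ref{le8}.
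\end{itemize}
In both cases $\delta/a\to0$. If $\alpha'$ is close enough to $\alpha$, the set
\[
\cZ=\{\xi\in\Z^d:\|\xi-N\bc\|\le N\delta\}
\]
has at least $n^{\kappa+1+\epsilon}$ elements for some $\epsilon>0$ and all large $n$. For $\xi\in\cZ$ define
\[
\bc_\xi=\frac{\xi}{\|\xi\|},\qquad g_\xi(u)=g(u)+a\cos(2\pi\|\xi\|u),\qquad t_\xi(x)=\frac{g(\bc_\xi^Tx)-g(\bc^Tx)}{a},
\]
\[
\varphi_\xi(x)=\frac{\varphi(x)\,\Psi(t_\xi(x),2\pi\xi^Tx)}{I_\xi},
\]
where $I_\xi$ makes the integral over $Q$ equal to one. The new regression function is
\begin{equation}\label{mxi}
m_\xi(x)=g_\xi(\bc_\xi^Tx)=m(x)+a\big(t_\xi(x)+\cos(2\pi\xi^Tx)\big).
\end{equation}

We have $\|\bc_\xi-\bc\|\le2\delta$, so $t_\xi$ and its derivatives up to order $d+1$ are $O(\delta/a)$ on $[-1,2]^d$. Moreover $\|g_\xi-g\|_\infty=a$ and $[g_\xi-g]_p\lesssim aN^p=1/\ell$. In case (A), $\varphi_\xi=\varphi$. In case (B), the function $I_\xi\varphi_\xi-\varphi$ is $O(\delta/a)$ on $Q$, and its gradient is $O(N\delta/a)$. So its H\"older seminorm of order $q$ is $O(N^q\delta/a)=O(1/\ell)$, and $I_\xi\to1$. Hence, for large $n$, every $(\varphi_\xi,g_\xi,\bc_\xi)$ is a smooth model, and a) holds whichever $\xi$ we select.

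Since $\EXP\Psi(t,U)=1$, Lemma \ref{le7} with $u=\varphi$ gives $\sum_\xi|I_\xi-1|^2\lesssim1$. We delete from $\cZ$ the $O(n\ell^2)$ points with $|I_\xi-1|>n^{-1/2}/\ell$. At least half of $\cZ$ remains.

\emph{Second step: the likelihood ratio.}
Let $P_0$ be the distribution of the given model, and let $E=Q\times[-\ell,\ell]$. Let $P$ be within $1/n$ of the alternative $\xi$, in the sense of b). Shifting the regression function by $z$ multiplies the conditional density of $Y$ by
\[
e^{z(y-m(x))-z^2/2}=\sum_{k=0}^K\frac{z^k}{k!}\mathrm{He}_k(y-m(x))+O\big((a\ell)^{K+1}\big)\qquad(|z|\le2a,\ |y|\le\ell),
\]
where $\mathrm{He}_k$ are the Hermite polynomials. By (\ref{mxi}) we get, uniformly on $E$ and in $\xi$ and $P$,
\begin{equation}\label{lr}
\frac{dP}{dP_0}(x,y)=F_\xi(x,y,2\pi\xi^Tx)+o(n^{-1/2}),
\end{equation}
where
\begin{align*}
F_\xi(x,y,\vartheta)&=\Psi(t_\xi(x),\vartheta)\sum_{k=0}^K\frac{a^k}{k!}\,\mathrm{He}_k(y-m(x))\,(t_\xi(x)+\cos\vartheta)^k\\
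&=:\sum_{|j|\le2K}A_{\xi,j}(x,y)\,e^{ij\vartheta}.
\end{align*}
Since $a\ell\to0$, we have $F_\xi=1+o(1)$, so $dP/dP_0\ge1/2$ on $E$. For the same reason the $A_{\xi,j}$ and their $x$-derivatives up to order $d+1$ are $O(1)$ on $[-1,2]^d\times[-\ell,\ell]$. Set
\[
A(x,y)=\sum_{k=0}^K\frac{a^k}{k!}\,\mathrm{He}_k(y-m(x))\,\EXP\{\cos^kU\}.
\]
This function does not depend on $\xi$. In case (B), $A_{\xi,0}=A$ by Lemma \ref{le8}. In case (A), $|A_{\xi,0}-A|\lesssim a\ell\cdot\delta/a=o(n^{-1/2})$ on $E$.

\emph{Third step: answers which do not depend on $\xi$.}
For a query $h$ let $\|h\|_E^2=\int_Eh^2\,dP_0$. Define its \emph{default answer} as $\int_EhA\,dP_0$ if $\|h\|_E<\infty$, and as $0$ otherwise. We have $\|h\|_E^2\le2\int h^2\,dP$, so the default answer is admissible if $\|h\|_E=\infty$. For $\|h\|_E<\infty$ set
\[
\Delta_\xi(h)=\sum_{1\le|j|\le2K}\int_Eh\,A_{\xi,j}\,e^{2\pi ij\xi^Tx}\,dP_0.
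\]
By (\ref{lr}), the Cauchy--Schwarz inequality and $P(E^c)=o(1/n)$, the default answer differs from $\int h\,dP$ by at most
\[
|\Delta_\xi(h)|+o(n^{-1/2})\Big(\int h^2\,dP\Big)^{1/2}
\]
whenever the last integral is finite. So it is admissible for $P$ unless $|\Delta_\xi(h)|>\|h\|_E/(2\sqrt n)$. In this event we say that $h$ \emph{detects} $\xi$.

The Lebesgue density $p_0$ of $P_0$ is bounded. Apply the Cauchy--Schwarz inequality in $y\in[-\ell,\ell]$, and then Lemma \ref{le7} to $u=h(\cdot,y)p_0(\cdot,y)$. This gives
\begin{equation}\label{bessel}
\sum_{\xi\in\cZ}|\Delta_\xi(h)|^2\lesssim\ell\,\|h\|_E^2.
\end{equation}
Hence one query detects only $O(n\ell)$ points of $\cZ$.

\emph{Fourth step: counting.}
Run the algorithm with default answers, and let $\bar m$ be its output. The cosines in (\ref{mxi}) are orthogonal on $Q$, so $\|m_\xi-m_{\xi'}\|_{L_2(Q)}\ge(1-o(1))a$ for $\xi\ne\xi'$. Thus at most one $\xi$ satisfies $\|\bar m-m_\xi\|_{L_2(Q)}\le a/3$. The run detects $O(n^{\kappa+1}\ell)=o(|\cZ|)$ points. By averaging over $\cZ$, there is a $\xi$ such that, with probability at least $1/2$ over the randomization, $\xi$ is not detected and $\|\bar m-m_\xi\|_{L_2(Q)}>a/3$.

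We select this alternative. For $P$ as in b), let the oracle give the default answer whenever it is admissible, and the exact expectation otherwise. On the event just described the algorithm returns $\bar m$. So its expected $L_2$ error is at least $ca^2=cn^{-\alpha'}/\ell^2$, which exceeds $n^{-\alpha}\log n$ for large $n$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
\textbf{a)} Start with $\varphi=1$, $g=0$, any $\bc$, and $n_0=1$. Apply Lemma \ref{le9} repeatedly, each time to the model obtained last. In the $k$-th application choose the level $n_k>n_{k-1}$ so large that $\varphi|_Q$, $m|_Q$, $g$ and $\bc$ change by at most $2^{-k}/n_{k-1}$ in supremum norm. The models converge, and their limit defines a distribution in $\cP(p,q,2,d,1)\subset\cP$. Its distance from the $k$-th model is at most $\sum_{j>k}2^{-j}/n_{j-1}\le1/n_k$. So Lemma \ref{le9} b) applies at every level $n_k$, which proves (\ref{lower}). If $\kappa<d(\alpha-p)/(2p)-1$, the density is never changed.

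\medskip\noindent
\textbf{b)} A \emph{discrete model} $(\lambda,g,\bc)$ consists of a design measure $\lambda$ on $Q$ with finite support containing the centre of $Q$, a unit vector $\bc$, and a link with $\|g\|_\infty<1$ and $[g]_p<2$ which is constant near $\bc^Tx$ for every atom $x$. We adapt Lemma \ref{le9} to such models.

Near the centre there is a cube $Q'=x'+\rho Q\subset Q$ such that $\bc^TQ'$ contains no projection of an atom and $g$ is constant near $\bc^TQ'$. Let $\zeta:\R\to[0,1]$ be Lipschitz, equal to one near $\bc^TQ'$ and zero near the projections of the atoms. Let $\omega:\R\to\R$ be Lipschitz and equal to $i$ near each integer $i$. Choose $\alpha'<\alpha$ with $\kappa+1<d\alpha'/(2p)$, and define $N,a,K,\cZ,\bc_\xi$ as before, with $\delta=1/\ell$. Then $|\cZ|\ge n^{\kappa+1+\epsilon}$ again. With $B=\lceil10KN\rceil$ set
\[
g_\xi(u)=g(u)+a\,\zeta(u)\cos\Big(\frac{2\pi}{B}\,\omega\big(B\|\xi\|(u-\bc_\xi^Tx')/\rho\big)\Big).
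\]
Let $\lambda'$ be $(1-1/\ell)\lambda$ plus mass $1/\ell$ spread evenly over the points $x_k=x'+\rho k/B$, $k\in\{0,\dots,B-1\}^d$. We have $[g_\xi-g]_p\lesssim1/\ell$ and $\|\bc_\xi-\bc\|\le2/\ell$. So $(\lambda',g_\xi,\bc_\xi)$ is a discrete model for large $n$. Its regression function equals $m$ at the old atoms, and
\[
m_\xi(x_k)=m(x_k)+a\cos(2\pi\xi^Tk/B).
\]
Call its distribution $P_\xi$, and let $P_0$ have design $\lambda'$ and regression function $m$.

At the old atoms $dP_\xi/dP_0=1$, and there we put $A=1$ and $A_{\xi,j}=0$ for $j\ne0$. At $x_k$, (\ref{lr}) holds with $\Psi=1$, $t_\xi=0$ and phase $2\pi\xi^Tk/B$. The coefficients $A_{\xi,j}$ then depend on neither $\xi$ nor $k$, and they vanish for $|j|>K$. For $1\le|j|\le K$ the vectors $j\xi$, $\xi\in\cZ$, are distinct modulo $B$. So Bessel's inequality on $(\Z/B\Z)^d$ gives (\ref{bessel}). The cosines are orthogonal on this group. Hence the third and fourth steps apply, with the norm on the points $x_k$ in place of $L_2(Q)$. They give a $\xi$ and an oracle with expected error at least $ca^2/\ell\ge n^{-\alpha}\log n$.

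This conclusion persists for $P=(1-\varepsilon)P_\xi+\varepsilon P'$ if $\varepsilon\le n^{-2}$ and $P'$ is carried by other design points. Indeed, passing from $P_\xi$ to $P$ changes the expectation of $h$ by $O(\sqrt\varepsilon)(\int h^2dP)^{1/2}$.

Now start with one atom and $g=0$, and iterate. Let the levels grow so fast that $g$ and $\bc$ converge and $\sum_{j>k}1/\log n_j\le n_k^{-2}$. Later steps do not change the regression function at earlier atoms. So the limit distribution has the above form at each level $n_k$, and (\ref{lower}) follows.

\medskip\noindent
\textbf{c)} Use the proof of Lemma \ref{le9} once, with $\varphi=1$, $g=0$, $\Psi=1$, $\delta=1/2$ and $\alpha'$ as in b). Here $t_\xi=0$, so $A_{\xi,0}=A$, and no smallness of $\delta$ is needed. Since $|\cZ|\ge cN^d\ge n^{\kappa+1+\epsilon}$, the third and fourth steps give the assertion. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}
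We use the following bound from Section 5.4 of Braun, Kohler and Walk (2019), where it is derived before the distribution of the initial directions is used. Let $X$ be bounded, let $\EXP\{e^{c'Y^2}\}<\infty$, and let $m(x)=\sum_{s=1}^{\bar r}h_s(\mathbf d_s^Tx)$ with unit vectors $\mathbf d_s$ and links which are H\"older of order $p\le1$. Then a single run of their estimate from given unit vectors $\bar\bc_s$ has expected $L_2$ error at most
\begin{equation}\label{bkw}
c\cdot\Big(\big((\log n)^3/n\big)^{2p/(2p+1)}+\max_s\|\mathbf d_s-\bar\bc_s\|^{2p}\Big),
\end{equation}
where $c$ does not depend on $n$ or on the directions.

Here $\nu=1/(2p+1)$, so $\nu<1/2$ and $\nu<\nu(p+q)$. Thus $\gamma(\alpha)=0$, and for large $R$ we have $\ell\delta_R=o(n^{-\nu})$, also when $\delta_R$ is computed at the reduced level $n'$. With probability $1-O(1/n)$, all answers computed from the first half of the sample are admissible. On this event Lemma \ref{le6} shows that the selected subset has at most $r$ elements. It also shows that each $\bc_s$, $s\in S$, is within $2n^{-\nu}$ of one of them up to sign. Different $s$ correspond to different elements for large $n$.

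We assign to these elements the directions $\pm\bc_s$ and the links $g_s(\pm\,\cdot)$. The terms with $s\notin S$ add up to a polynomial of degree less than $2r$. We write it as a sum of ridge polynomials with directions in $\Theta$, continued as constants outside $[-\sqrt d,\sqrt d]$. The remaining directions receive the link zero. This represents $m$ with $\max_s\|\mathbf d_s-\bar\bc_s\|\le2n^{-\nu}$ and with links from a fixed finite family. So (\ref{bkw}), applied conditionally on the first half, gives the claimed rate. The exceptional event contributes $O((\log n)^2/n)$ because of the truncation.

By the proof of Theorem \ref{th1} b), the directions cost $O(n^2)$ operations. The network has $O(n^\nu)$ weights and is trained for $O(n^{1+\nu}\ell^2)$ steps. This costs $O(n^{2+2\nu}\ell^2)=O(n^3)$ operations. \hfill$\Box$

\end{document}
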